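\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\diam}{\operatorname{diam}}

\title{A short convergence proof for the\\ accelerated primal dual fixed point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of Zhu's bound on the partial primal-dual gap of the Accelerated Primal Dual Fixed Point (APDFP) method for $\min_x f(x)+g(Bx)$. The original argument sums a one-step estimate twice, with two systems of weights: first to bound the iterates, then to obtain the rate. We replace both summations by one scalar inequality, $E_{k+1}\le\max\{E_k,R_k\}$, from which the two conclusions are read off. The proof covers all admissible parameters, gives the same constants, and does not use one of the original step size conditions, which turns out to be redundant.
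\end{abstract}

\section{Introduction.}
We are concerned with the convex problem
\begin{equation}\label{model}
\min_{x\in\R^d}\ f(x)+g(Bx).
\end{equation}
Here $B$ is an $r\times d$ matrix, $f:\R^d\to\R$ is convex with $L_f$-Lipschitz gradient, and $g$ is a proper closed convex function on $\R^r$. Writing $g^*$ for the conjugate of $g$ and $Y$ for the domain of $g^*$, the associated saddle point problem is
\begin{equation}\label{minmax}
\min_{x\in\R^d}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Bx,y\rangle-g^*(y).
\end{equation}
Our aim is a simpler proof of the main theorem of Zhu \cite{Zhu} on an accelerated method for these problems. We first recall the work on which the theorem and the new proof rest.

\subsection{$B=I$.}
Nesterov's acceleration \cite{Nes} lowers the error of the proximal gradient method from $\mathcal O(1/k)$ to $\mathcal O(1/k^2)$. The variant relevant here, which averages a sequence of long proximal steps, appears in Auslender and Teboulle \cite{AT}. Tseng \cite{Tseng} analyzed it by applying convexity to the objective with $f$ replaced by its tangent. We borrow this device.

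\subsection{$B\neq I$.}
For general $B$ the proximity operator of $g\circ B$ is rarely available, and one turns to methods that use only $\nabla f$, $B$, $B^T$ and the proximity operator of $g^*$.

\subsubsection{Primal Dual Hybrid Gradient.}
Chambolle and Pock \cite{CP} measured progress on \eqref{minmax} by the duality gap restricted to a bounded set. Chen, Lan and Ouyang \cite{CLO} accelerated the linearized form of their method and obtained the rate $\mathcal O(L_f/k^2+\|B\|/k)$; see also \cite{DEST}. The analysis in \cite{CLO} sums a one-step estimate against recursively defined weights.

\subsubsection{Primal Dual Fixed Point.}
The PDFP method \cite{CHZ} is also known as the Loris--Verhoeven method \cite{LV} and as PAPC \cite{DST}. Recent gap estimates for it are in \cite{DY}. Zhu \cite{Zhu} introduced the accelerated version APDFP and bounded its partial gap for Lipschitz $g$, using weights like those of \cite{CLO}. Since the primal domain is unbounded, that proof needs a separate preliminary summation to bound the iterates. Condat, Sadiev and Richt\'arik \cite{CSR} studied the same iteration concurrently, under the name APAPC. From a single Lyapunov inequality they derive faster rates under different hypotheses, namely in three regimes where the dual problem is strongly convex. We know of no earlier proof of Zhu's theorem other than the original one.

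The obstacle to a plain Lyapunov proof is a sign. The partial gap compares the iterates with every point of a bounded set, and against a point that is not a saddle point the Lagrangian gap can be negative. The energy can then increase (Remark~\ref{rem:example}). Our observation is that a negative gap can simply be discarded, which leaves only a distance term. So the energy never exceeds the largest earlier distance term, and this one fact gives both the boundedness of the iterates and the rate.

\subsection{Organization of the paper.}
Section~\ref{sec:alg} recalls the iteration. Section~\ref{sec:conv} states the results and compares the two proofs, and Section~\ref{sec:concl} concludes. The complete proofs are in the Appendix (Section~\ref{sec:app}).

\section{Algorithm.}\label{sec:alg}
The method has parameters $\lambda>0$, $\gamma_k>0$ and $\theta_k\in(0,1]$. We abbreviate
\begin{equation}\label{notation}
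s_k=\frac{\gamma_k}{\theta_k},\qquad t_k=\frac{\gamma_k}{\theta_k^2},\qquad s_0=t_0=0,\qquad M=\frac{I-\lambda BB^T}{\lambda},
\end{equation}
so that $\theta_kt_k=s_k$ and $s_k^2/t_k=\gamma_k$ for $k\ge1$. As usual, $\Prox_h(v)$ is the minimizer of $h+\frac12\|\cdot-v\|^2$, and $\rho_{\max}$ denotes the largest eigenvalue.

\begin{algo}[APDFP, {\cite[Algorithm 2.1]{Zhu}}]\label{alg}
Start from $x_1=x_1^{\ag}\in\R^d$ and $y_1=y_1^{\ag}\in\R^r$. Writing $z_k=(x_k,y_k)$ and $z_k^{\ag}=(x_k^{\ag},y_k^{\ag})$, compute for $k=1,2,\dots$
\begin{align*}
x_k^{\md}&=(1-\theta_k)x_k^{\ag}+\theta_kx_k,\\
\overline x_k&=x_k-s_k\big(\nabla f(x_k^{\md})+B^Ty_k\big),\\
y_{k+1}&=\Prox_{(\lambda/s_k)g^*}\big(y_k+(\lambda/s_k)B\overline x_k\big),\\
x_{k+1}&=x_k-s_k\big(\nabla f(x_k^{\md})+B^Ty_{k+1}\big),\\
z_{k+1}^{\ag}&=(1-\theta_k)z_k^{\ag}+\theta_kz_{k+1}.
\end{align*}
\end{algo}

\begin{remark}
\textbf{(The dual step.)} The proximal step means that $B\overline x_k+(s_k/\lambda)(y_k-y_{k+1})$ belongs to $\partial g^*(y_{k+1})$. Since $\overline x_k=x_{k+1}-s_kB^T(y_k-y_{k+1})$, this says
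\begin{equation}\label{subgrad}
Bx_{k+1}+s_kM(y_k-y_{k+1})\in\partial g^*(y_{k+1}).
\end{equation}
This form of the step is standard for PDFP; see, e.g., \cite{CCPV,DY}. When $\lambda\le1/\rho_{\max}(BB^T)$, the matrix $M$ is positive semidefinite, and we write $\|v\|_M^2=\langle Mv,v\rangle$.
\end{remark}

\section{Convergence.}\label{sec:conv}

\begin{definition}
For $\tilde z=(\tilde x,\tilde y)$ and $z=(x,y)$ in $\R^d\times Y$, put
\[
Q(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y).
\]
Fix a bounded set $B_1\times B_2\subset\R^d\times Y$ that contains a saddle point $\hat z=(\hat x,\hat y)$ of \eqref{minmax}; thus $Q(\cdot,\hat z)\ge0$. The partial primal-dual gap \cite{CP} is
\[
\mathcal G_{B_1\times B_2}(\tilde z)=\sup_{z\in B_1\times B_2}Q(\tilde z,z).
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{Zhu}}]\label{thm}
Let $f$ be convex with $L_f$-Lipschitz gradient, and let $g$ be convex and Lipschitz. Run Algorithm~\ref{alg} with $0<\lambda\le1/\rho_{\max}(BB^T)$ and
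\begin{equation}\label{cond}
\theta_1=1,\qquad \gamma_k\le\frac1{L_f},\qquad (1-\theta_{k+1})t_{k+1}\le t_k,\qquad (s_k)\text{ nondecreasing and bounded}.
\end{equation}
Then the constants
\[
\Omega_1=\sup_{j\ge1,\ x\in B_1}\|x_j-x\|^2,\qquad \Omega_2=\sup_{j\ge1,\ y\in B_2}\|y_j-y\|^2
\]
are finite, and for every $k\ge1$
\begin{equation}\label{rate}
\mathcal G_{B_1\times B_2}(z_{k+1}^{\ag})\le\frac{\theta_k^2}{2\gamma_k}\,\Omega_1+\frac{\gamma_k}{2}\,\frac{\rho_{\max}(I-\lambda BB^T)}{\lambda}\,\Omega_2.
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Corollary 3.3]{Zhu}}]\label{cor:param}
For $0<c<L_f$, the parameters $\theta_k=2/(k+1)$ and $\gamma_k=1/(L_f+ck)$ satisfy \eqref{cond} and give
\[
\mathcal G_{B_1\times B_2}(z_{k+1}^{\ag})\le\frac{2(L_f+ck)}{(k+1)^2}\,\Omega_1+\frac{\rho_{\max}(I-\lambda BB^T)}{2\lambda(L_f+ck)}\,\Omega_2.
\]
\end{corollary}

The new proof also yields two facts that are not in \cite{Zhu}. Neither is needed for the theorem.

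\begin{corollary}\label{cor:extra}
\textup{(i)} If $x_1\in B_1$ and $y_1\in Y$, then \eqref{rate} also holds with $(\Omega_1,\Omega_2)$ replaced by $\big(4\diam(B_1)^2,\,3\diam(Y)^2\big)$, even when $(s_k)$ is unbounded.

\textup{(ii)} Theorem~\ref{thm} remains true for every proper closed convex $g$, Lipschitz or not.
\end{corollary}

\begin{remark}
\textbf{(Comparison with the original statement.)} The statement in \cite{Zhu} leaves $\Omega_1,\Omega_2$ unspecified. Its proof takes them to be upper bounds for the two suprema above, so nothing is lost in \eqref{rate}. The conditions there, which force $\theta_k\le1$, are \eqref{cond} together with $(1-\theta_{k+1})\gamma_k\le\gamma_{k+1}$. We never use this last condition. It follows from the others, because
\[
\gamma_{k+1}=s_{k+1}^2/t_{k+1}\ge(1-\theta_{k+1})\,s_k^2/t_k=(1-\theta_{k+1})\gamma_k .
\]
\end{remark}

\begin{remark}
\textbf{(Comparison with the original proof.)} Both proofs begin with a one-step estimate. Ours, Lemma~\ref{lem}, is a form of \cite[Lemma 6.3]{Zhu} and is not new. It is reached there through three lemmas, with the primal, dual and bilinear terms averaged separately. We prove it by applying Tseng's argument once to $Q(\cdot,z)$ as a whole.

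The main difference comes afterwards. In \cite{Zhu} the estimate is first summed by parts at a saddle point. Then new weights $\Upsilon_k$ are defined by a recursion, two sequences built from them are shown to be monotone, and the primal and dual distances are each summed by parts. All of this is replaced by inequality \eqref{key}, which needs neither these weights nor any sum. Subtracting a bound $D$ from the dual distance, as we do there, is the one-step form of the familiar treatment of varying step sizes on a bounded domain \cite{Zin,CLO}. What we add is the maximum, which lets one energy serve all comparison points.
\end{remark}

\begin{remark}
\textbf{(Size of the constants.)} The constants in Corollary~\ref{cor:extra}(i) depend only on the sets $B_1$ and $Y$, so they hide no dependence on $L_f$ or on the step sizes. In part (ii) our bounds on $\Omega_1,\Omega_2$ involve $1/\gamma_1\ge L_f$, and we do not claim an accelerated dependence on $L_f$ in that case.
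\end{remark}

\section{Conclusions.}\label{sec:concl}
The energy of APDFP need not decrease at a general comparison point, but it stays below the running maximum of its distance part. At a saddle point this bounds the iterates, and at the other points it bounds the gap. Zhu's theorem follows with its full range of parameters and its original constants.

\section{Appendix.}\label{sec:app}
Fix $z=(x,y)\in B_1\times B_2$. For $k\ge2$ put $Q_k=Q(z_k^{\ag},z)$. This is finite, since $\theta_1=1$ makes $y_k^{\ag}$ a convex combination of $y_2,\dots,y_k\in Y$. Put $Q_1=0$; this value only ever appears with coefficient zero.

\begin{lemma}\label{lem}
If $\theta_1=1$, $\gamma_k\le1/L_f$ and $M$ is positive semidefinite, then for all $k\ge1$
\begin{equation}\label{step}
2t_kQ_{k+1}+\|x_{k+1}-x\|^2+s_k^2\|y_{k+1}-y\|_M^2\le2(1-\theta_k)t_kQ_k+\|x_k-x\|^2+s_k^2\|y_k-y\|_M^2 .
\end{equation}
\end{lemma}

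\begin{proof}
Let $p=\nabla f(x_k^{\md})$ and $\ell(u)=f(x_k^{\md})+\langle p,u-x_k^{\md}\rangle$. Convexity and smoothness of $f$ give $\ell(u)\le f(u)\le\ell(u)+\|u-x_k^{\md}\|^2/(2\gamma_k)$. Hence the convex function
\[
q(u,v)=\ell(u)-f(x)+g^*(v)-g^*(y)+\langle Bu,y\rangle-\langle Bx,v\rangle
\]
satisfies $q(u,v)\le Q((u,v),z)\le q(u,v)+\|u-x_k^{\md}\|^2/(2\gamma_k)$. Use the upper bound at $z_{k+1}^{\ag}$, then convexity of $q$, then the lower bound at $z_k^{\ag}$. As $x_{k+1}^{\ag}-x_k^{\md}=\theta_k(x_{k+1}-x_k)$, multiplying by $2t_k$ gives
\begin{equation}\label{avg}
2t_kQ_{k+1}\le2(1-\theta_k)t_kQ_k+2s_k\,q(z_{k+1})+\|x_{k+1}-x_k\|^2 .
\end{equation}
Next, $f(x)\ge\ell(x)$ and the subgradient \eqref{subgrad} give
\begin{align*}
q(z_{k+1})&\le\langle p,x_{k+1}-x\rangle+\langle Bx_{k+1}+s_kM(y_k-y_{k+1}),\,y_{k+1}-y\rangle\\
&\qquad+\langle Bx_{k+1},y\rangle-\langle Bx,y_{k+1}\rangle\\
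&=\langle p+B^Ty_{k+1},\,x_{k+1}-x\rangle+s_k\langle M(y_k-y_{k+1}),\,y_{k+1}-y\rangle .
\end{align*}
Here $s_k(p+B^Ty_{k+1})=x_k-x_{k+1}$. Expanding both products by the identity $2\langle a-b,b-c\rangle=\|a-c\|^2-\|b-c\|^2-\|a-b\|^2$ and dropping $-\|y_k-y_{k+1}\|_M^2\le0$, we get
\[
2s_k\,q(z_{k+1})+\|x_{k+1}-x_k\|^2\le\|x_k-x\|^2-\|x_{k+1}-x\|^2+s_k^2\big(\|y_k-y\|_M^2-\|y_{k+1}-y\|_M^2\big).
\]
Inserting this in \eqref{avg} proves \eqref{step}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
If $g$ is $L_g$-Lipschitz, then $g^*(v)=+\infty$ for $\|v\|>L_g$. So $Y$ is bounded and $\Omega_2<\infty$. Let $D=\rho_{\max}(M)\,\Omega_2$, so that $\|y_k-y\|_M^2\le D$ for all $k$, and define
\begin{equation}\label{energy}
R_k=\|x_k-x\|^2-s_{k-1}^2\big(D-\|y_k-y\|_M^2\big),\qquad E_k=2t_{k-1}Q_k+R_k .
\end{equation}
Subtracting $s_k^2D$ from both sides of \eqref{step} gives
\begin{equation}\label{key}
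E_{k+1}\ \le\ 2(1-\theta_k)t_kQ_k+R_k\ \le\ \max\{E_k,R_k\}.
\end{equation}
The first inequality holds because $s_k\ge s_{k-1}$ and $\|y_k-y\|_M^2\le D$. The second holds because $0\le(1-\theta_k)t_k\le t_{k-1}$, so the middle expression lies between $R_k$ and $E_k$ whatever the sign of $Q_k$. Since $E_1=R_1=\|x_1-x\|^2$, induction yields
\begin{equation}\label{runmax}
2t_kQ_{k+1}+R_{k+1}\le\max_{1\le j\le k}R_j\qquad(k\ge1).
\end{equation}

For $z=\hat z$ we have $Q_{k+1}\ge0$, so by \eqref{runmax} no $R_k$ exceeds $R_1$. Hence
\begin{equation}\label{bounded}
\|x_k-\hat x\|^2\le\|x_1-\hat x\|^2+s_{k-1}^2D ,
\end{equation}
and $\Omega_1<\infty$ because $(s_k)$ and $B_1$ are bounded.

For any $z\in B_1\times B_2$ we have $R_j\le\|x_j-x\|^2$ and $R_{k+1}\ge-s_k^2D$, so \eqref{runmax} gives
\begin{equation}\label{gap}
2t_kQ_{k+1}\le\max_{1\le j\le k}\|x_j-x\|^2+s_k^2D .
\end{equation}
Thus $Q_{k+1}\le\Omega_1/(2t_k)+\gamma_kD/2$, and the supremum over $z$ is \eqref{rate}.
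\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:param}}]
Clearly $\theta_1=1$ and $\gamma_k\le1/L_f$. Moreover,
\[
(1-\theta_{k+1})t_{k+1}=\frac{k(k+2)}4\,\gamma_{k+1}\le\frac{(k+1)^2}4\,\gamma_k=t_k,
\]
and $1/s_k=2c+2(L_f-c)/(k+1)$ decreases to $2c>0$. Now substitute in \eqref{rate}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:extra}}]
(i) No upper bound on $s_k$ was used to derive \eqref{bounded} and \eqref{gap}. For $j\le k$ and $x\in B_1$, \eqref{bounded} gives
\[
\|x_j-x\|^2\le2\|x_j-\hat x\|^2+2\|\hat x-x\|^2\le4\diam(B_1)^2+2s_k^2D .
\]
By \eqref{gap}, $2t_kQ_{k+1}\le4\diam(B_1)^2+3s_k^2D$. Finally, $D\le\rho_{\max}(M)\diam(Y)^2$.

(ii) The Lipschitz property served only to show that $(y_k)$ is bounded, so we prove this directly. In \eqref{energy} take $z=\hat z$ and $D=\|y_1-\hat y\|_M^2+\|x_1-\hat x\|^2/s_1^2$. Then \eqref{step} with $k=1$ reads $E_2\le0$. Suppose $E_k\le0$ for some $k\ge2$. As $Q_k\ge0$, we get $R_k\le0$, that is,
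\begin{equation}\label{both}
\|x_k-\hat x\|^2+s_{k-1}^2\|y_k-\hat y\|_M^2\le s_{k-1}^2D .
\end{equation}
In particular $\|y_k-\hat y\|_M^2\le D$, so \eqref{key} is valid at this $k$ and gives $E_{k+1}\le0$. Hence \eqref{both} holds for all $k\ge2$, and $x_k$ and $\|y_k\|_M$ are bounded. So are the points $x_k^{\md}$, which lie in the convex hull of the $x_j$. Since $s_k\ge s_1$, the vectors $B^Ty_{k+1}=(x_k-x_{k+1})/s_k-\nabla f(x_k^{\md})$ are bounded too. Therefore $\|y_k\|^2=\lambda\big(\|y_k\|_M^2+\|B^Ty_k\|^2\big)$ is bounded.
\end{proof}

\begin{remark}\label{rem:example}
\textbf{(The maximum cannot be dropped.)} Take $d=r=1$, $f=0$, $g=|\cdot|$, $B=\lambda=L_f=\theta_k=\gamma_k=1$ and $z=z_1=(3,1)$. Then $M=0$. For $k=1,\dots,4$ we have $x_k=3,2,1,0$ and $y_k=1$, and so $E_k=0,-1,0,3$. The energy thus rises above its initial value. In the same example $Q(\cdot,\hat z)$ vanishes identically at the saddle point $\hat z=(0,0)$, so a bound on $Q(z_k^{\ag},\hat z)$ alone would say nothing about the partial gap.
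\end{remark}

\end{document}
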